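# A positive definite secant update for the sSQP method and for variational inequalities with nonsymmetric Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** In optimization, the BFGS update keeps quasi-Newton subproblems strongly convex. We give a counterpart for variational problems, whose Jacobians are not symmetric. It is a rank-one secant formula that keeps the symmetric part of the matrix positive definite whenever $\langle y,s\rangle>0$. In dimension $n\ge2$, it is the only such formula whose row vector is linear in the secant pair $(s,y)$. It does not come from a Bregman distance on the cone of these matrices, but it is the projection for a log-determinant divergence that satisfies an exact Pythagorean identity. With this update, the stabilized Sequential Quadratic Programming method converges locally and superlinearly, at an explicit rate, for every positive definite initial matrix. No constraint qualification is needed, provided that the derivatives are Lipschitz-continuous and the Jacobian of the Lagrangian is positive definite. For strongly monotone variational inequalities on convex sets, with condition number $\kappa$, we prove global error bounds $(7\Phi/k)^{k/2}$ for $k\ge\Phi$, up to polynomial factors. For affine operators, unit steps give $\Phi=n\log\kappa$. For operators with Lipschitz Jacobian, an extragradient safeguard adds to $\Phi$ a term of order $\kappa$, up to logarithms.

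**Keywords** Stabilized sequential quadratic programming · Variational inequality · Quasi-Newton methods · Positive definite update · Superlinear convergence

**Mathematics Subject Classification** 65K15 · 90C33 · 90C53

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth, let $D=\{x\mid g(x)\le0\}$, and let $\mathcal T_D(x)$ be the tangent cone to $D$ at $x$. We are interested in the problem

$$\text{find } x\in D \text{ such that } \langle F(x),u\rangle\ge0\quad\forall u\in\mathcal T_D(x).\tag{1}$$

It contains the first-order conditions of nonlinear programming, when $F$ is a gradient, and the usual variational inequality, when $D$ is convex.

The stabilized Sequential Quadratic Programming (sSQP) method of Wright [21] was extended to (1) in [7]. In [6], Fernández replaced the Jacobian of the Lagrangian by a matrix obtained through Bregman projections onto the secant equation $Ms=y$. He proved local superlinear convergence without constraint qualifications. Of the three updates worked out in [6], only Broyden's is available for nonsymmetric Jacobians. It lacks three properties of the BFGS update:

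- BFGS preserves positive definiteness whenever $\langle y,s\rangle>0$, so every subproblem has exactly one solution.
- It is invariant under linear changes of variables.
- It tolerates a poor initial matrix: its local superlinear phase starts after $O(n\log\kappa)$ iterations, where $\kappa$ is the condition number [18].

We ask whether variational problems have an update with these properties. The natural set of matrices is the cone

$$\mathcal P=\{M\in\mathbb R^{n\times n}\mid\langle Mu,u\rangle>0\ \ \forall u\ne0\},$$

whose elements we call positive definite, symmetric or not. The answer is positive, and the update is

$$U(M,s,y)=M+\frac{(y-Ms)(y+M^\top s)^\top}{\langle y+M^\top s,\,s\rangle}.\tag{2}$$

We prove the following.

- Formula (2) maps $\mathcal P$ into $\mathcal P$ when $\langle y,s\rangle>0$, is invariant under linear changes of variables, and has the same form for the inverse matrix (Proposition 2).
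- For $n\ge2$, no other rank-one secant update with a row vector linear in $(s,y)$ preserves $\mathcal P$. Moreover, no Bregman distance with zone $\mathcal P$ gives a rank-one update (Theorem 1).
- Formula (2) is the projection for a different divergence, with an exact Pythagorean identity and a dimension-free bounded deterioration property (Theorem 2).
- Suppose that the derivatives are Lipschitz-continuous and that the Jacobian of the Lagrangian belongs to $\mathcal P$. Then the sSQP method with (2) converges locally at an explicit superlinear rate, for any $M_0\in\mathcal P$ and without constraint qualifications (Theorem 3).
- For strongly monotone problems whose convex feasible set is kept in the subproblem, the rate is global. This holds with unit steps for affine $F$ (Theorem 4), and with a safeguard for Lipschitz $F$ with Lipschitz Jacobian (Theorem 5).

Formula (2) is a member of Broyden's rank-one class [3]. Its row vector is the sum of those of the Pearson and McCormick updates [16]. We have not found this member, or its properties, singled out in the literature. On symmetric matrices, our divergence is twice the S-divergence [19]. We use it as the log-determinant potential is used for BFGS in [4, 9], and the form of our rate is modelled on that of Rodomanov and Nesterov [18].

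For nonsymmetric problems, the local theories in [2, 6, 14] require an initial matrix close to the Jacobian $H$ at the solution. So does the explicit rate for Broyden's update in [15], where $\|H^{-1}M_0-I\|_F\le1/3$. The best global rate that we know for strongly monotone equations, using only values of $F$, is due to Jiang and Mokhtari [13]. They control the matrices by online learning with a separation oracle. In the worst case, their bound reaches an average contraction factor $1/2$ after a number of iterations of order at least $\kappa^2n$. Theorem 5 reaches that factor after $O(n\log\kappa+\kappa\log^2(2\kappa+\rho))$ iterations, where $\rho$ measures the nonlinearity, and it allows constraints.

The paper is organized as follows. Section 2 describes the method and Sect. 3 studies its subproblems. Section 4 contains the analysis of the update and the local convergence theorem. Global results are proved in Sect. 5. We give an example in Sect. 6 and some closing remarks in Sect. 7.

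Our notation is as follows. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For $M\in\mathcal P$ we put

$$S_M=\tfrac12(M+M^\top),\qquad\|u\|_M=\langle Mu,u\rangle^{1/2},\qquad\|r\|_M^*=\langle S_M^{-1}r,r\rangle^{1/2}.$$

The last two norms are dual to each other. We write $\mathcal P(\alpha,L)$ for the set of matrices with $\|M\|\le L$ and $\langle Mu,u\rangle\ge\alpha\|u\|^2$ for all $u$, where $L\ge\alpha>0$.

## 2 Quasi-Newton strategy

Put $\Psi(x,\mu)=F(x)+g'(x)^\top\mu$. The Karush–Kuhn–Tucker system of (1) is

$$\Psi(x,\mu)=0,\qquad0\le\mu\perp g(x)\le0.\tag{3}$$

Let $w=(x,\mu)$ and $G(w)=(\Psi(w),-g(x))$, and let $\mathcal N$ be the normal cone map of $\mathbb R^n\times\mathbb R^m_+$. Then (3) reads $0\in G(w)+\mathcal N(w)$. We denote its solution set by $\Sigma$, and define

$$\delta(w)=\operatorname{dist}(w,\Sigma),\qquad\sigma(w)=\big\|\big(\Psi(w),\min\{-g(x),\mu\}\big)\big\|.$$

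Given $w\notin\Sigma$ and $M\in\mathcal P$, the sSQP step $(s,d)$ and the new point $w^+=(x^+,\mu^+)=w+(s,d)$ are defined by

$$0\in G(w)+A\begin{bmatrix}s\\ d\end{bmatrix}+\mathcal N(w^+),\qquad A=\begin{bmatrix}M&g'(x)^\top\\-g'(x)&\sigma(w)I\end{bmatrix}.\tag{4}$$

Equivalently,

$$\Psi(x,\mu^+)+Ms=0,\qquad0\le\mu^+\perp g(x)+g'(x)s-\sigma(w)d\le0.\tag{5}$$

With this step we associate the vectors

$$y=\Psi(x^+,\mu^+)-\Psi(x,\mu^+),\qquad r=y-Ms,\qquad q=g(x^+)-g(x)-g'(x)s+\sigma(w)d.\tag{6}$$

By (5), $\Psi(w^+)=r$.

The method starts from $w^0$ and $M_0\in\mathcal P$, and stops if $w^k\in\Sigma$. Otherwise it computes $w^{k+1}$ from (4) with $(w,M)=(w^k,M_k)$. It then sets $M_{k+1}=U(M_k,s_k,y_k)$ if $\langle y_k,s_k\rangle>0$, and $M_{k+1}=M_k$ if not.

The local analysis uses the following assumption.

**(A)** The point $\bar w=(\bar x,\bar\mu)$ solves (3), the maps $F'$ and $g''$ are Lipschitz-continuous near $\bar x$, and $H=\Psi'_x(\bar w)\in\mathcal P$.

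The last condition is the nonsymmetric version of the one required for BFGS in [6]. It holds at every multiplier if $F$ is strongly monotone and the $g_i$ are convex. It implies the second-order condition of [6, 7]. Hence, by [7, 8] (see [6, Sect. 2]), there are $\beta_2\ge\beta_1>0$ and a bounded neighborhood $\mathcal V_0$ of $\bar w$ such that

$$\Sigma\cap\mathcal V_0\subset\{\bar x\}\times\mathbb R^m,\qquad\beta_1\delta(w)\le\sigma(w)\le\beta_2\delta(w)\quad\forall w\in\mathcal V_0.\tag{7}$$

We take $\mathcal V_0$ so small that $\Psi'_x$ is Lipschitz-continuous on it, with values in some $\mathcal P(\alpha,L)$.

All our rates are expressed through

$$\omega_0(\Phi)=1,\qquad\omega_k(\Phi)=\big[4\big(e^{\Phi/k}-1\big)\big]^{k/2}\quad(k\ge1).\tag{8}$$

For $k\ge\Phi$ we have $\omega_k(\Phi)\le(7\Phi/k)^{k/2}$. The geometric mean is superadditive, so $1+(\prod_{j<k}t_j^2)^{1/k}\le\prod_{j<k}(1+t_j^2)^{1/k}$. Therefore, for $t_j\ge0$,

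$$\sum_{j<k}\log(1+t_j^2)\le\Phi\quad\Longrightarrow\quad\prod_{j<k}2t_j\le\omega_k(\Phi).\tag{9}$$

## 3 Solvability of subproblems

In [6], the subproblem may have several solutions, and one close to $w$ must be selected. For $M\in\mathcal P$ no selection is needed. The step bound below corresponds to [6, Theorem 1], but $M$ need not be close to $H$. The treatment of the multipliers is in the spirit of [11].

**Proposition 1**

(i) *For every $w\notin\Sigma$ and $M\in\mathcal P$, problem (4) has exactly one solution. If $w^+\notin\Sigma$ and $(s',d')$ is the step at $w^+$ for some $M'\in\mathcal P$, then*

$$\|s'\|_{M'}^2\le-\langle r,s'\rangle+\langle q,d'\rangle.\tag{10}$$

(ii) *Let (A) hold. There is $c_0>0$ with the following property. For each $K\ge1$ there are $c>0$ and a neighborhood $\mathcal V$ of $\bar w$ such that, for all $w\in\mathcal V\setminus\Sigma$ and $M\in\mathcal P(1/K,K)$,*

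$$\|s\|_M\le c_0K^{3/2}\delta(w),\quad\|w^+-w\|\le c\,\delta(w),\quad\|q\|\le c\,\delta(w)^2,\quad\beta_1\delta(w^+)\le\|r\|+\|q\|.\tag{11}$$

*Proof* (i) The quadratic form of $A$ is $\|s\|_M^2+\sigma(w)\|d\|^2$. Thus (4) is a strongly monotone affine variational inequality, and it has a unique solution [5, Theorem 2.3.3].

By (4) and (6), $(r,-q)-G(w^+)\in\mathcal N(w^+)$. If $A'$ is the matrix of the next subproblem, then $-G(w^+)-A'(s',d')\in\mathcal N(w^++(s',d'))$. The monotonicity of $\mathcal N$ gives (10).

(ii) Write $\delta=\delta(w)\le1$ and $\sigma=\sigma(w)$. For small $\mathcal V$, a point of $\Sigma$ nearest to $w$ has the form $\hat w=(\bar x,\hat\mu)$. Put

$$(e,f)=w^+-\hat w,\qquad(p_1,p_2)=G(w)+A(\hat w-w)-G(\hat w).$$

Since $p_2=g(\bar x)-g(x)-g'(x)(\bar x-x)+\sigma(\hat\mu-\mu)$, we have $\|p_1\|\le C_0K\delta$ and $\|p_2\|\le C_0\delta^2$, with $C_0$ independent of $K$. Comparing (4) with $-G(\hat w)\in\mathcal N(\hat w)$ gives

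$$\|e\|_M^2+\sigma\|f\|^2\le-\langle p_1,e\rangle-\langle p_2,f\rangle.$$

By the Cauchy–Schwarz inequality and (7),

$$\|e\|_M^2+\sigma\|f\|^2\le K\|p_1\|^2+\|p_2\|^2/\sigma\le C_0^2(1+1/\beta_1)K^3\delta^2.$$

As $\|s\|_M\le\|e\|_M+\sqrt K\delta$, the first estimate in (11) follows.

From now on, constants may depend on $K$. We have shown that $s=O(\delta)$ and $f=O(\sqrt\delta)$. In particular $\mu^+$ is bounded, and (5) gives

$$g'(\bar x)^\top(\mu^+-\hat\mu)=\Psi(\bar x,\mu^+)=O(\delta).$$

Also by (5), $\mu^+$ is the projection of $\mu+(g(x)+g'(x)s)/\sigma$ onto $\mathbb R^m_+$. For small $\mathcal V$, this forces $\mu^+_i=0$ whenever $g_i(\bar x)<0$. Hence $\mu^+$ is also the projection of that point onto

$$\Lambda=\{\nu\ge0\mid g'(\bar x)^\top\nu=g'(\bar x)^\top\mu^+,\ \nu_i=0\text{ if }g_i(\bar x)<0\}.$$

Now $g(x)+g'(x)s=g(\bar x)+g'(\bar x)e+\zeta$ with $\zeta=O(\delta^2)$, and $g(\bar x)+g'(\bar x)e$ is orthogonal to $\Lambda-\Lambda$. So $\mu^+$ is the projection of $\mu+\zeta/\sigma$ onto $\Lambda$.

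The constant in Hoffman's error bound [12] does not depend on the right-hand side of the linear system. Therefore $\operatorname{dist}(\hat\mu,\Lambda)=O(\delta)$, and

$$\|d\|\le\operatorname{dist}(\hat\mu,\Lambda)+\|\mu-\hat\mu\|+2\|\zeta\|/\sigma=O(\delta).$$

This proves the second estimate, and the third follows from (6).

Finally, $\Psi(w^+)=r$, and (5) says that $\min\{q-g(x^+),\mu^+\}=0$. Thus $\sigma(w^+)\le\|r\|+\|q\|$. For small $\mathcal V$ we have $w^+\in\mathcal V_0$, and (7) gives the last estimate. □

## 4 Convergence of the primal-dual sequence

### 4.1 Updating the matrices

For $M\in\mathcal P$ and $\langle y,s\rangle>0$, we measure the violation of the secant equation by

$$\tau(M,s,y)=\frac{\|y-Ms\|_M^*}{2\langle y,s\rangle^{1/2}}.\tag{12}$$

Throughout this subsection we abbreviate

$$M^+=U(M,s,y),\quad\tau=\tau(M,s,y),\quad r=y-Ms,\quad v=y+M^\top s,\quad a=\|s\|_M^2,\quad b=\langle y,s\rangle.$$

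**Proposition 2** *Let $M\in\mathcal P$ and $b>0$. Then $M^+\in\mathcal P$, $M^+s=y$ and $(M^+)^{-1}=U(M^{-1},y,s)$. For every nonsingular $T$ and every $\lambda>0$,*

$$U(\lambda T^\top MT,\,T^{-1}s,\,\lambda T^\top y)=\lambda T^\top M^+T.$$

*Moreover,*

$$\|r\|^*_{M^+}\le2\tau\|s\|_M,\qquad\frac{\det S_{M^+}}{\det S_M}=\frac{4b^2(1+\tau^2)}{(a+b)^2}.\tag{13}$$

*Proof* Since $\langle v,s\rangle=a+b>0$, every vector can be written uniquely as $u=ts+h$ with $h\in v^\perp$. By (2), and because $\langle y,h\rangle+\langle Mh,s\rangle=\langle v,h\rangle=0$,

$$M^+u=ty+Mh,\qquad\langle M^+u,u\rangle=t^2b+\|h\|_M^2.\tag{14}$$

Hence $M^+\in\mathcal P$ and $M^+s=y$.

The row vector of $U(M^{-1},y,s)$ is $M^{-\top}v$, which annihilates $M(v^\perp)$. So this matrix sends $y$ to $s$ and $Mh$ to $h$, and it is the inverse of $M^+$. The invariance follows by substitution.

From $v=r+2S_Ms$ we get

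$$Q:=(\|v\|_M^*)^2=(\|r\|_M^*)^2+4b=4b(1+\tau^2).$$

Split $s=s'+s''$, with $s'\in v^\perp$ and $s''$ orthogonal to $v^\perp$ for the inner product defined by $S_M$. Then $s''=(a+b)S_M^{-1}v/Q$, so

$$\|s''\|_M^2=(a+b)^2/Q,\qquad\|s'\|_M^2=a-(a+b)^2/Q.$$

We have $\langle r,s\rangle=b-a$, and $\langle r,h\rangle=-2\langle S_Ms',h\rangle$ for $h\in v^\perp$. Therefore (14) gives

$$(\|r\|^*_{M^+})^2=\frac{(b-a)^2}{b}+4\|s'\|_M^2=\frac{(a+b)^2}{b}-\frac{4(a+b)^2}{Q}=4\tau^2\|s''\|_M^2\le4\tau^2a.$$

Finally, complete $s$ to a basis of $\mathbb R^n$ with vectors of $v^\perp$. By (14), the Gram determinants of this basis for $S_{M^+}$ and $S_M$ have ratio $b/\|s''\|_M^2$. This is the second relation in (13). □

The next result shows that (2) is forced, and that it lies outside the framework of [6]. Recall that the Bregman distance of $\varphi$ is $D_\varphi(N,M)=\varphi(N)-\varphi(M)-\langle\varphi'(M),N-M\rangle$. If $\varphi$ is a Legendre function, the associated projection onto a closed convex set that meets $\operatorname{int}\operatorname{dom}\varphi$ exists, is unique, and lies in $\operatorname{int}\operatorname{dom}\varphi$ [1, Sect. 3].

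**Theorem 1** *Let $n\ge2$.*

(i) *Fix $M\in\mathcal P$. Let $\tilde v=B_1s+B_2y$, where $B_1,B_2$ are matrices and $\langle\tilde v,s\rangle$ is not identically zero. Suppose that $M+(y-Ms)\tilde v^\top/\langle\tilde v,s\rangle\in\mathcal P$ whenever $\langle y,s\rangle>0$ and $\langle\tilde v,s\rangle\ne0$. Then $\tilde v$ is a constant multiple of $y+M^\top s$.*

(ii) *Let $\varphi$ be a Legendre function on $\mathbb R^{n\times n}$ with $\operatorname{int}\operatorname{dom}\varphi=\mathcal P$. For $M\in\mathcal P$ and $\langle y,s\rangle>0$, let $\Pi(M,s,y)$ minimize $D_\varphi(N,M)$ subject to $Ns=y$. Then $\Pi(M,s,y)-M$ has rank at least two for some such $(M,s,y)$.*

*Proof* (i) Put $\gamma=\langle\tilde v,s\rangle$ and $Z=\gamma M+r\tilde v^\top$. Let $s\ne0$ and $\langle y,s\rangle=0$. This pair is a limit of pairs with $\langle y,s\rangle>0$ and $\gamma\ne0$, so $Z+Z^\top$ is positive or negative semidefinite. Since $\langle Zs,s\rangle=\gamma\langle y,s\rangle=0$, we get $(Z+Z^\top)s=0$. That is,

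$$\langle Ms,s\rangle\,\tilde v=\gamma\,(y+M^\top s).$$

Take first $y=0$. Every nonzero vector is then an eigenvector of $M^{-\top}B_1$, so $B_1=\lambda M^\top$ for a constant $\lambda$.

Now let $y\ne0$, and choose $s\ne0$ orthogonal to $y$. Applying the identity to $(ts,y)$ shows that $(B_2-\lambda I)y$ is a multiple of $y+tM^\top s$ for every $t>0$. The vectors $y$ and $M^\top s$ are independent, because only the first is orthogonal to $s$. Hence $(B_2-\lambda I)y=0$, and $\tilde v=\lambda(y+M^\top s)$.

(ii) Suppose that all corrections have rank at most one, and fix $M\in\mathcal P$ and $s\ne0$. A matrix $N\in\mathcal P$ equals $\Pi(M,s,y)$ if and only if $Ns=y$ and $\varphi'(N)-\varphi'(M)$ has the form $zs^\top$. Consequently, the matrices $N_r=\Pi(M,s,Ms+r)$, defined for $\langle Ms+r,s\rangle>0$, are updates of one another. Any two of them thus differ by a matrix of rank at most one.

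For $r\ne0$, write $N_r=M+rc_r^\top$ with $\langle c_r,s\rangle=1$. If $r$ and $r'$ are independent, then $rc_r^\top-r'c_{r'}^\top$ has rank at most one only if $c_r=c_{r'}$. Dependent vectors can be compared with a third one. So $c_r=c$ does not depend on $r$.

Choose $r$ not parallel to $c$ with $\langle r,s\rangle>0$, and then $u$ with $\langle r,u\rangle\langle c,u\rangle<0$. For large $t$ we get $N_{tr}=M+trc^\top\notin\mathcal P$, a contradiction. □

In place of a Bregman distance we use, for $N,M\in\mathcal P$,

$$\Delta(N,M)=\log\frac{\det(M+N^\top)^2}{\det(M+M^\top)\det(N+N^\top)},\qquad\chi(N,M)=\max_{u\ne0}\frac{\|(M-N)u\|_N^*}{2\|u\|_M}.\tag{15}$$

Both are well defined and continuous, since $M+N^\top\in\mathcal P$.

**Lemma 1** *Let $N,M\in\mathcal P$, $\chi=\chi(N,M)$ and $\Gamma=1+2\chi$.*

(i) *$\log(1+\chi^2)\le\Delta(N,M)\le n\log(1+\chi^2)$. In particular, $\Delta(N,M)>0$ unless $N=M$.*

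(ii) *$\Gamma^{-1}\|u\|_N\le\|u\|_M\le\Gamma\|u\|_N$ for all $u$. If $N\in\mathcal P(\alpha,L)$, then $M\in\mathcal P(\alpha/\Gamma^2,L\Gamma^2)$.*

(iii) *If $N\in\mathcal P(\alpha,L)$ and $\kappa=L/\alpha$, then $1+\chi(N,LI)^2\le\kappa$ and $\Delta(N,LI)\le n\log\kappa$.*

*Proof* Let $E=\frac12S_N^{-1/2}(M-N)S_M^{-1/2}$, so that $\chi=\|E\|$. Expanding $M+N^\top=(M-N)+2S_N$ gives

$$(M+N^\top)^\top S_N^{-1}(M+N^\top)=4S_M^{1/2}(I+E^\top E)S_M^{1/2}.\tag{16}$$

Taking determinants, we find $\Delta(N,M)=\log\det(I+E^\top E)$, which proves (i).

For $M=LI$, the left side of (16) has norm at most $4L^2/\alpha$. Hence $1+\chi^2\le\kappa$, and (iii) follows from (i).

For (ii), note that

$$\big|\|u\|_M^2-\|u\|_N^2\big|=|\langle(M-N)u,u\rangle|\le2\chi\|u\|_M\|u\|_N.$$

So the ratio $t=\|u\|_M/\|u\|_N$ satisfies $|t-1/t|\le2\chi$, and $\max\{t,1/t\}\le\Gamma$. If $N\in\mathcal P(\alpha,L)$, we also have $\|(M-N)u\|\le2\chi\sqrt L\|u\|_M\le2\chi\Gamma L\|u\|$. It remains to observe that $1+2\chi\Gamma\le\Gamma^2$. □

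**Theorem 2** *Let $M,N\in\mathcal P$, $\langle y,s\rangle>0$ and $\eta=\tau(N,s,y)$. Then*

$$\Delta(N,M^+)\le\Delta(N,M)-\log(1+\tau^2)+2\log(1+\eta\tau),\tag{17}$$

$$\chi(N,M^+)^2\le\chi(N,M)^2+\eta^2.\tag{18}$$

*If $Ns=y$, then*

$$\Delta(N,M)=\Delta(N,M^+)+\Delta(M^+,M),\qquad\Delta(M^+,M)=\log(1+\tau^2).\tag{19}$$

*Hence $M^+$ is the unique minimizer of $\Delta(\cdot,M)$ over $\{N\in\mathcal P\mid Ns=y\}$.*

*Proof* Put $\xi=y-Ns$ and $p=(M+N^\top)^{-1}r$. Since $v=(M+N^\top)^\top s+\xi$, we have $\langle v,p\rangle=b-a+\langle\xi,p\rangle$. Therefore

$$\frac{\det(M^++N^\top)}{\det(M+N^\top)}=1+\frac{\langle v,p\rangle}{a+b}=\frac{2b+\langle\xi,p\rangle}{a+b}.$$

Together with (13), this gives

$$\Delta(N,M^+)-\Delta(N,M)=2\log\Big|1+\frac{\langle\xi,p\rangle}{2b}\Big|-\log(1+\tau^2).\tag{20}$$

Next,

$$\|p\|_M^2+\|p\|_N^2=\langle r,p\rangle\le\|p\|_M^2+\tfrac14(\|r\|_M^*)^2,$$

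so $\|p\|_N\le\tau\sqrt b$. As $\|\xi\|_N^*=2\eta\sqrt b$, we obtain $|\langle\xi,p\rangle|\le2b\eta\tau$, and (17) follows.

If $Ns=y$, then $\xi=0$. Applying (20) to $N$ and to $M^+$ gives (19). The minimizing property then follows from Lemma 1(i).

For (18), write $u=ts+h$ as in (14). Then $(M^+-N)u=t\xi+(M-N)h$, and so

$$\tfrac12\|(M^+-N)u\|_N^*\le\eta\,|t|\sqrt b+\chi(N,M)\|h\|_M\le\big(\eta^2+\chi(N,M)^2\big)^{1/2}\|u\|_{M^+}.\qquad\square$$

**Remark 1** The graphs of the matrices in $\mathcal P$ are the maximal positive subspaces for the indefinite form $(s,y)\mapsto\langle y,s\rangle$, a classical viewpoint in operator theory [17]. By (14), the update keeps the part of the old graph that is orthogonal to $(s,y)$ for this form, and adds the vector $(s,y)$. After exponentiation, (19) is a version of the hyperbolic Pythagorean theorem.

### 4.2 Convergence result

**Theorem 3** *Let (A) hold. There is a constant $C$, depending only on $F$, $g$ and $\bar w$, with the following property. For every $M_0\in\mathcal P$ and $\varepsilon>0$ there is a neighborhood of $\bar w$ such that, for each $w^0$ in it, the iterates of Sect. 2 are uniquely defined and satisfy*

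$$\delta(w^k)\le C\big(1+\chi(H,M_0)\big)^4\,\omega_k\big(\Delta(H,M_0)+\varepsilon\big)\,\delta(w^0).\tag{21}$$

*Either the method stops at a solution of (3), or $\{w^k\}$ converges Q-superlinearly to a solution $(\bar x,\hat\mu)$.*

*Proof* The iterates are uniquely defined by Propositions 1(i) and 2. Put

$$\chi_0=\chi(H,M_0),\qquad\Phi=\Delta(H,M_0)+\varepsilon,\qquad\omega_k=\omega_k(\Phi),\qquad K=16\max\{1/\alpha,L\}(1+\chi_0)^2.$$

By Lemma 1(ii),

$$N\in\mathcal P(\alpha,L),\quad\chi(N,M)^2\le\chi_0^2+2\quad\Longrightarrow\quad M\in\mathcal P(1/K,K).\tag{22}$$

Let $\mathcal V\subset\mathcal V_0$ be a product of closed balls centered at $\bar x$ and $\bar\mu$. We take it so small that Proposition 1(ii) holds for this $K$ and that, for $w\in\mathcal V$,

$$\Delta(\Psi'_x(w),M_0)\le\Phi-\varepsilon/2,\qquad\chi(\Psi'_x(w),M_0)^2\le\chi_0^2+1.\tag{23}$$

Below, the constants in $O(\cdot)$ are independent of $w^0$ and of the iteration indices. Define

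$$\delta_j=\delta(w^j),\qquad\ell_j=\|s_j\|_{M_j},\qquad u_j=\max\{\ell_j,\ \beta_1\delta_j/\sqrt K\}.$$

We show by induction that, for $w^0$ close to $\bar w$ and as long as the method has not stopped,

$$w^j\in\mathcal V,\qquad M_j\in\mathcal P(1/K,K),\qquad u_j\le\omega_ju_0.\tag{24}$$

This is clear for $j=0$. Suppose that it holds for $j\le k$. By (11), $u_0=O(\delta_0)$. Hence $\delta_j$ and $\|w^{j+1}-w^j\|$ are $O(\omega_j\delta_0)$ for $j\le k$. Since $\sum_j\omega_j<\infty$, we get $w^{k+1}\in\mathcal V$ if $w^0$ is close to $\bar w$.

For $j\le k$ we have $y_j=N_js_j$, where

$$N_j=\int_0^1\Psi'_x(x^j+ts_j,\mu^{j+1})\,dt\in\mathcal P(\alpha,L).$$

So the update is performed unless $s_j=0$. Take $N=\Psi'_x(w^{k+1})$ as the reference matrix for all $j\le k$. Put $\tau_j=\tau(M_j,s_j,y_j)$ and $\eta_j=\tau(N,s_j,y_j)$, both being zero if $s_j=0$. Then $\tau_j=O(1)$, and

$$\eta_j\le\frac{\|N_j-N\|}{2\alpha}=O\Big(\sum_{i=j}^k\|w^{i+1}-w^i\|\Big).$$

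Since $\sum_i(i+1)\omega_i<\infty$, it follows that $\sum_{j\le k}\eta_j=O(\delta_0)$.

Summing (18) and using (22) and (23), we obtain $M_{k+1}\in\mathcal P(1/K,K)$ for small $\delta_0$. Summing (17) and using $\Delta\ge0$, we obtain

$$\sum_{j\le k}\log(1+\tau_j^2)\le\Phi-\varepsilon/2+O(\delta_0).\tag{25}$$

Suppose that $w^{k+1}\notin\Sigma$, and let $j\le k$. By (11), $\|d_{j+1}\|=O(\delta_{j+1})=O(\delta_j)$ and $\|q_j\|=O(\delta_j^2)$. Thus (10) and (13) give $\ell_{j+1}^2\le2\tau_j\ell_j\ell_{j+1}+O(\delta_j^3)$. Also, $\|r_j\|\le\sqrt K\|r_j\|^*_{M_{j+1}}$. Using (11) and (13) once more, we find

$$\ell_{j+1}\le2\tau_j\ell_j+O(\delta_j^{3/2}),\qquad\beta_1\delta_{j+1}/\sqrt K\le2\tau_j\ell_j+O(\delta_j^2).\tag{26}$$

Therefore $u_{j+1}\le2t_ju_j$, where $t_j=\tau_j+c_1\sqrt{\delta_j}$ for a constant $c_1$.

The function $t\mapsto\log(1+t^2)$ is 1-Lipschitz, and $\sum_j\sqrt{\omega_j}<\infty$. So (25) yields

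$$\sum_{j\le k}\log(1+t_j^2)\le\Phi-\varepsilon/2+O(\sqrt{\delta_0})\le\Phi$$

for small $\delta_0$. By (9), $u_{k+1}\le\omega_{k+1}u_0$. None of the smallness requirements depends on $k$, so (24) is proved.

The first estimate in (11) gives $u_0\le\max\{c_0,\beta_1\}K^{3/2}\delta_0$. Hence $\delta_k\le\max\{c_0/\beta_1,1\}K^2\omega_k\delta_0$, which is (21).

If the sequence is infinite, its steps are summable, so it converges to some $\hat w=(\bar x,\hat\mu)\in\Sigma$. By (25), $\tau_k\to0$, and then (26) gives $\delta_{k+1}=o(\delta_k)$. For large $k$,

$$\delta_k\le\|w^k-\hat w\|\le c\sum_{j\ge k}\delta_j\le2c\,\delta_k,$$

so the convergence is Q-superlinear. □

By Lemma 1(iii), the choice $M_0=LI$ gives $\Delta(H,M_0)\le n\log(L/\alpha)$. The error bound and Hoffman constants, which reflect the degeneracy of the constraints, affect only $C$ and the neighborhood.

## 5 Comments about global convergence

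In this section, $D$ is any nonempty closed convex set, with normal cone map $\mathcal N_D$. The operator $F$ is strongly monotone, and $\bar x$ is the solution of (1). We keep $D$ in the subproblem, as in [14]. For $M\in\mathcal P$, let $s(x,M)$ be the unique solution $s$ of

$$0\in F(x)+Ms+\mathcal N_D(x+s),\tag{27}$$

and put $\ell(x,M)=\|s(x,M)\|_M$. The step is zero only at $\bar x$, where the methods stop.

Let $s=s(x,M)\ne0$, $y=F(x+s)-F(x)$ and $M^+=U(M,s,y)$. Then $r=y-Ms$ satisfies

$$r-F(x+s)\in\mathcal N_D(x+s).\tag{28}$$

As in the proof of (10), the next step $s'=s(x+s,M^+)$ satisfies $\|s'\|^2_{M^+}\le-\langle r,s'\rangle$. By (13),

$$\ell(x+s,M^+)\le\|r\|^*_{M^+}\le2\,\tau(M,s,y)\,\ell(x,M).\tag{29}$$

In both methods below we use

$$s_k=s(x^k,M_k),\qquad y_k=F(x^k+s_k)-F(x^k),\qquad M_{k+1}=U(M_k,s_k,y_k),$$

and we write $\ell_k=\ell(x^k,M_k)$ and $\tau_k=\tau(M_k,s_k,y_k)$.

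**Theorem 4** *Let $F$ be affine with Jacobian $H\in\mathcal P$, and let $x^{k+1}=x^k+s_k$. For every $x^0\in\mathbb R^n$, $M_0\in\mathcal P$ and $k\ge1$,*

$$\|x^k-\bar x\|_H\le\big(1+2\chi(H,M_0)\big)\,\omega_k\big(\Delta(H,M_0)\big)\,\|x^1-x^0\|_{M_0}.\tag{30}$$

*In particular, if $H\in\mathcal P(\alpha,L)$, $\kappa=L/\alpha$ and $M_0=LI$, then*

$$\|x^k-\bar x\|_H\le3\sqrt\kappa\,\omega_k(n\log\kappa)\,\|x^1-x^0\|_{M_0}.$$

*Proof* Since $Hs_j=y_j$, Theorem 2 gives $\sum_j\log(1+\tau_j^2)\le\Delta(H,M_0)$ and $\chi(H,M_k)\le\chi(H,M_0)$. Put $r_{k-1}=y_{k-1}-M_{k-1}s_{k-1}$. By (28), $\|x^k-\bar x\|_H^2\le\langle r_{k-1},x^k-\bar x\rangle$. Lemma 1(ii) and (29) then give

$$\|x^k-\bar x\|_H\le\big(1+2\chi(H,M_0)\big)\|r_{k-1}\|^*_{M_k}\le\big(1+2\chi(H,M_0)\big)\,\ell_0\prod_{j<k}2\tau_j.$$

Now apply (9) and Lemma 1(iii). □

**Remark 2** The constant 4 in (8) cannot be lowered in (30). Let $D=\mathbb R^n$ with $n\ge2$, let $J$ be the shift with $Je_i=e_{i+1}$ and $Je_n=0$, and take

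$$F(x)=(I-\gamma J)x-e_1,\qquad x^0=0,\qquad M_0=I,\qquad0<\gamma<1.$$

By induction, $x^k\in\operatorname{span}\{e_1,\dots,e_k\}$ and the range of $M_k-I$ lies in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$. The last component of $\bar x$ is $\gamma^{n-1}$, so $\|x^{n-1}-\bar x\|\ge\gamma^{n-1}$. As $\gamma\to0$, (16) gives $\Delta(H,I)\sim(n-1)\gamma^2/4$. The right side of (30) at $k=n-1$ is therefore asymptotic to $\gamma^{n-1}$.

When $D=\mathbb R^n$, the method of Theorem 4 also terminates within $2n$ steps. Indeed, Gay [10] proved this for every rank-one secant method whose matrices remain nonsingular, and Proposition 2 guarantees nonsingularity.

For nonlinear $F$, we compare each quasi-Newton point with the iterate of a linearly convergent method. The matrix is never reset or modified.

**Theorem 5** *Let $F$ be continuously differentiable, and suppose that*

$$F'(x)\in\mathcal P(\alpha,L),\qquad\|F'(x)-F'(\bar x)\|\le L_2\|x-\bar x\|\qquad\forall x\in\mathbb R^n.$$

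*Let $\{z^k\}$ satisfy $\|z^k-\bar x\|\le Re^{-k/\theta}$ with $\theta\ge1$. Set $x^0=z^0$ and $M_0=LI$, and let $x^{k+1}$ minimize $\ell(\cdot,M_{k+1})$ over the two points $x^k+s_k$ and $z^{k+1}$. Put $\kappa=L/\alpha$ and $\rho=L_2R/\alpha$. Then, for an absolute constant $C$,*

$$\|x^k-\bar x\|\le C\kappa^8(k+1)^{3/2}\,\omega_k(\Phi)\,R,\qquad\Phi=n\log\kappa+C\theta\log^2(\kappa+\theta+\rho).\tag{31}$$

*If the sequence is infinite, it converges Q-superlinearly.*

*Proof* Let $H=F'(\bar x)$, $\eta_k=\tau(H,s_k,y_k)$ and $\Gamma_k=1+2\chi(H,M_k)$. Since $\langle y_k,s_k\rangle\ge\alpha\|s_k\|^2$,

$$\eta_k\le\frac{\|y_k-Hs_k\|}{2\alpha\|s_k\|}\le\min\Big\{\kappa,\ \frac{L_2}{2\alpha}\big(\|x^k-\bar x\|+\|s_k\|\big)\Big\}.\tag{32}$$

By (18) and Lemma 1(iii), $\chi(H,M_k)^2\le(k+1)\kappa^2$. Hence

$$m_k:=2\kappa\Gamma_k^3\le54\kappa^4(k+1)^{3/2}.$$

By Lemma 1(ii), $M_k\in\mathcal P(\alpha/\Gamma_k^2,L\Gamma_k^2)$. This gives $\tau_k\le m_k$ and $\sqrt\alpha\|s_k\|\le m_k\ell_k$.

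For any $x$, put $e=x-\bar x$ and $s=s(x,M_k)$. By (27) and monotonicity, $\langle F(x)-F(\bar x)+M_ks,\,e+s\rangle\le0$. Therefore

$$\alpha\|e\|^2+\|s\|_{M_k}^2\le2L\Gamma_k^2\|e\|\|s\|\le m_k\sqrt\alpha\,\|e\|\,\|s\|_{M_k},$$

and so

$$\ell(x,M_k)/m_k\le\sqrt\alpha\,\|x-\bar x\|\le m_k\,\ell(x,M_k).\tag{33}$$

By construction, $\ell_k\le\ell(z^k,M_k)$. Applying (33) to $x^k$ and to $z^k$, we get $\|x^k-\bar x\|+\|s_k\|\le2m_k^2Re^{-k/\theta}$. Then (32) gives

$$\eta_k\le m_k^2\rho e^{-k/\theta},\qquad\eta_k\tau_k\le m_k^3\rho e^{-k/\theta}\le Be^{-k/(2\theta)},$$

where $B=C_1\kappa^{12}\theta^{9/2}\rho$ and $C_1$ is absolute. Comparison with an integral yields

$$\sum_k\log(1+\eta_k\tau_k)\le\log(1+B)+2\theta\int_0^B\frac{\log(1+t)}{t}\,dt\le\log(1+B)+2\theta\big(1+\log^2(1+B)\big).$$

Summing (17) and using Lemma 1(iii), we conclude that $\sum_k\log(1+\tau_k^2)\le\Phi$ for a suitable absolute $C$.

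By (29) and the choice of $x^{k+1}$, we have $\ell_{k+1}\le2\tau_k\ell_k$. So (9) gives $\ell_k\le\omega_k(\Phi)\ell_0$. By (33), $\|x^k-\bar x\|\le m_km_0\,\omega_k(\Phi)R$, which proves (31).

Finally, $\sum_k\eta_k^2<\infty$, so $\{m_k\}$ is bounded by (18). Since $\tau_k\to0$, (33) gives $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$. □

**Remark 3** The extragradient method with stepsize $1/(2L)$ and intermediate points $\tilde z^k$ satisfies the standard estimate (cf. [5, 20])

$$\|z^{k+1}-\bar x\|^2\le\|z^k-\bar x\|^2-\tfrac34\|z^k-\tilde z^k\|^2-\kappa^{-1}\|\tilde z^k-\bar x\|^2\le\Big(1-\frac2{5\kappa}\Big)\|z^k-\bar x\|^2.$$

We may therefore take $\theta=5\kappa$ and $R=\|x^0-\bar x\|$. Then the error is at most $\epsilon R$ after

$$O\big(n\log\kappa+\kappa\log^2(2\kappa+\rho)+\log(1/\epsilon)\big)$$

iterations. Each iteration uses three values of $F$, two projections onto $D$, and two subproblems (27). If $D=\mathbb R^n$, the inverse formula of Proposition 2 reduces the linear algebra to $O(n^2)$ operations. For comparison, the superlinear bound of [13] for $D=\mathbb R^n$ has the form $(\kappa^2\Phi'/k)^{k/2}$, with $\Phi'=O(n+\rho^2/\kappa)$.

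## 6 Numerical example

The following example can be checked by hand. Let $D=\mathbb R^2_+$ and

$$F(x)=Hx-\begin{bmatrix}1\\1\end{bmatrix},\qquad H=\begin{bmatrix}1&2\\-2&1\end{bmatrix}.$$

The operator is strongly monotone, and $\bar x=(0,1)$. We apply (27) with unit steps, starting from $x^0=0$ and $M_0=I$. The first step gives $x^1=s_0=(1,1)$ and $y_0=(3,-1)$.

Broyden's update produces $M_1=\begin{bmatrix}2&1\\-1&0\end{bmatrix}$. The next subproblem then requires both $x\ge0$ and $-x_1-1\ge0$, so it has no solution.

The results for the update (2) are shown in Table 1. Here $\tau_0=\tau_1=1$, so each update lowers the divergence by $\log2$, as (19) predicts.

**Table 1** Iterates with the update (2)

| $k$ | $M_k$ | $\Delta(H,M_k)$ | $x^{k+1}$ |
|---|---|---|---|
| 0 | $I$ | $\log4$ | $(1,1)$ |
| 1 | $\begin{bmatrix}3&0\\-2&1\end{bmatrix}$ | $\log2$ | $(1/3,\,5/3)$ |
| 2 | $H$ | $0$ | $(0,1)=\bar x$ |

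## 7 Final remarks

The update (2) gives nonsymmetric problems three features of BFGS: uniquely solvable subproblems, invariance, and a superlinear rate governed by $n\log\kappa$. It does not reduce to BFGS on symmetric data, because it does not preserve symmetry.

The results have some limits. Assumption (A) is stronger than the second-order condition under which [6] treats Broyden's update, and the neighborhood in Theorem 3 depends on $M_0$. The Q-superlinear rate in that theorem concerns the primal-dual sequence; for the primal sequence it can fail even with exact derivatives [22]. We have made no large-scale computational tests.

Two questions remain open. The first is whether a line search alone can replace the safeguard in Theorem 5. The second is whether the analysis extends to Jacobians on the boundary of $\mathcal P$, which would cover problems that are merely monotone.

## References

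1. Bauschke, H.H., Borwein, J.M.: Legendre functions and the method of random Bregman projections. J. Convex Anal. **4**, 27–67 (1997)
2. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
3. Broyden, C.G.: A class of methods for solving nonlinear simultaneous equations. Math. Comp. **19**, 577–593 (1965)
4. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
5. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
6. Fernández, D.: A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems. Math. Program. **137**, 199–223 (2013)
7. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. **125**, 47–73 (2010)
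8. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124 (2002)
9. Fletcher, R.: A new variational result for quasi-Newton formulae. SIAM J. Optim. **1**, 18–21 (1991)
10. Gay, D.M.: Some convergence properties of Broyden's method. SIAM J. Numer. Anal. **16**, 623–630 (1979)
11. Hager, W.W.: Stabilized sequential quadratic programming. Comput. Optim. Appl. **12**, 253–273 (1999)
12. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
13. Jiang, R., Mokhtari, A.: Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626 (2024)
14. Josephy, N.: Quasi-Newton Methods for Generalized Equations. Technical Summary Report 1966, Mathematics Research Center, University of Wisconsin, Madison (1979)
15. Lin, D., Ye, H., Zhang, Z.: Explicit superlinear convergence rates of Broyden's method in nonlinear equations. arXiv:2109.01974 (2021)
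16. Pearson, J.D.: Variable metric methods of minimisation. Comput. J. **12**, 171–178 (1969)
17. Phillips, R.S.: Dissipative operators and hyperbolic systems of partial differential equations. Trans. Amer. Math. Soc. **90**, 193–254 (1959)
18. Rodomanov, A., Nesterov, Yu.: New results on superlinear convergence of classical quasi-Newton methods. J. Optim. Theory Appl. **188**, 744–769 (2021)
19. Sra, S.: Positive definite matrices and the S-divergence. Proc. Amer. Math. Soc. **144**, 2787–2797 (2016)
20. Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
21. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. **11**, 253–275 (1998)
22. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
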